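# The Minimax Regret of Oblivious $m$-Set Semi-bandits Is Asymptotically $\sqrt{2mdT}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of the adversarial $m$-set semi-bandit, including its leading constant. With $d$ arms, $T$ rounds and losses in $[-1,1]$ fixed in advance, it equals $(1+o(1))\sqrt{2mdT}$ whenever $m$, $d/m$ and $mT/d$ exceed a fixed power of $\log(dT)$. The usual analyses of adversarial bandits cannot reach this value: they also apply to adaptive adversaries, for which we show that the value is $(2+o(1))\sqrt{mdT}$. Our algorithm instead runs a randomized sequential test on each arm. It coordinates the tests through prices, arranged so that every test faces an oblivious environment. We also show that the exact adversarial value and logarithmic stochastic regret can be attained simultaneously.

## 1 Introduction

In the $m$-set semi-bandit problem, a learner plays $m$ of $d$ arms in each of $T$ rounds and sees only the losses of those arms. For $m\le d/2$, the minimax regret is of order $\sqrt{mdT}$ (Audibert et al., 2014; Lattimore et al., 2018). Zimmert, Luo and Wei (2019) attain this order together with logarithmic regret on stochastic losses. They use Follow-the-Regularized-Leader (FTRL) with importance-weighted estimates.

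These results are optimal up to constant factors. They do not identify the value of the game, or decide whether the standard approach can attain it. For prediction with expert advice, both questions were answered by Cesa-Bianchi et al. (1997). We answer them for semi-bandits with $1\ll m\ll d$. Our contributions are the following.

1. We give a new kind of algorithm, with regret at most $(1+o(1))\sqrt{2mdT}$ on every loss sequence (Sections 2.1 and 4).
2. We prove a matching lower bound (Section 3.1). To our knowledge, this is the first exact minimax constant for a many-armed bandit problem with an oblivious adversary.
3. We show that one algorithm has both this exact guarantee and the stochastic guarantee of Zimmert et al. (Section 3.2).
4. We show that the minimax pseudo-regret against adaptive adversaries is larger by a factor of $\sqrt2+o(1)$ (Section 5). Hence no analysis that is valid for adaptive adversaries can give the first result, whatever regularizer or estimator it uses.

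The main idea is that one can sample the decisions of a certain full-information algorithm for a single arm while observing that arm only when the algorithm plays it. The main difficulty is to make $d$ such procedures share exactly $m$ plays. A common normalization would let each procedure react to its own past, which invalidates the sampling argument. We use prices that pass information between arms in one direction only.

### 1.1 Related work

**Minimax regret.** On our loss scale, Audibert et al. (2014) prove the upper bound $4\sqrt{2mdT}$. For $m=1$, Zimmert and Lattimore (2019) obtain $2\sqrt{2dT}+O(d)$ by centering the estimator, a device we use in Section 5.

**Best-of-both-worlds.** This line of work began with Bubeck and Slivkins (2012). The semi-bandit guarantees of Zimmert et al. (2019) were refined by Ito (2021) and Tsuchiya et al. (2023). Chen et al. (2026) and Chen and Honda (2026) obtain similar guarantees with Follow-the-Perturbed-Leader. None of these works gives a sharp adversarial constant.

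**Using obliviousness.** Qian and Wei (2026) separate oblivious from adaptive adversaries for simultaneous static and dynamic regret. They also use the idea of trying an arm at a random time and keeping it while it does well. Zhang (2026) exploits obliviousness for switching regret. We recall a related excursion rule for apple tasting with switching costs, due to Cesari and Colomboni (2026).

**Tools.** Our single-arm test combines the CUSUM statistic (Page, 1954) with lazy perturbations in the spirit of Kalai and Vempala (2005). Exponential prices come from online packing (Awerbuch et al., 1993). Favoring a few arms at the expense of the others was studied by Lattimore (2015).

## 2 Problem Setting and Algorithm

Let $\mathcal X=\{x\in\{0,1\}^d:\|x\|_1=m\}$. In round $t$ the learner chooses $X_t\in\mathcal X$ and observes the coordinates of $\ell_t\in[-1,1]^d$ selected by $X_t$. The horizon is known. The pseudo-regret is
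$$\overline{\mathrm{Reg}}_T=\max_{x\in\mathcal X}\mathbb E\sum_{t=1}^T\langle X_t-x,\ell_t\rangle .$$

An *oblivious* adversary chooses all losses before the game. An *adaptive* adversary may let $\ell_t$ depend on $X_1,\dots,X_{t-1}$. We write $\mathcal V_{\rm obl}$ and $\mathcal V_{\rm ada}$ for the two minimax pseudo-regrets. In the *stochastic* case, the vectors $\ell_t$ are i.i.d.

**Notations.** We work with gains $g_t=-\ell_t$ and identify actions with sets. Put
$$R=\sqrt{2mdT},\qquad N=\min\{m,\ d/m,\ mT/d\},\qquad L=\log(dT).$$
Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $N\to\infty$. Our oblivious upper bounds assume that, for a large absolute constant $C_0$,
$$N\ge (C_0L)^{50}.\tag{1}$$
For example, (1) holds for large $d$ if $m\asymp d^a$ and $T\asymp d^{c}$ with $0<a<1$ and $c>1-a$. We have not optimized the exponent.

### 2.1 Our algorithm

The main parameters are
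$$\eta=\sqrt{2m/(dT)},\qquad u=1/\eta,\qquad\text{so that}\qquad mu=\eta dT/2=R/2 .$$
The remaining parameters affect only lower-order terms:
$$\varepsilon=N^{-1/50},\quad \delta=\varepsilon^{11},\quad b=u\varepsilon^{-6},\quad B=u\varepsilon^{-10},$$
$$r=\lceil\delta m\rceil,\quad K=\lceil\varepsilon^{-23}\rceil,\quad \alpha=\frac{\delta K}{(1-6\delta)m}.$$
Condition (1) says that $\varepsilon L\le 1/C_0$. The algorithm has three components.

**Probes.** A *probe of rate $\rho$* processes a sequence $z_t\in[-4,2]$ and keeps a capital $V_t\ge0$, with $V_0=0$. In round $t$ it draws an independent exponential variable $Z_t$ of mean $1/\rho$ and sets
$$\tilde V_t=\begin{cases}V_{t-1}&\text{if }V_{t-1}>0,\\-Z_t&\text{otherwise,}\end{cases}\qquad a_t=\mathbb I\{\tilde V_t>-2\},\qquad V_t=(\tilde V_t+z_t)_+ .$$
The probe *requests* a play when $a_t=1$. If $a_t=0$, then $V_t=0$ whatever $z_t$ is. So the probe needs to see $z_t$ only when it requests. Every arm starts with its own probe of rate $\eta$.

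**The pool.** The pool $S_t$ contains the arms whose cumulative gain has stayed near the pool average. Initially $S_1=[d]$ and $W_{0i}=0$. In round $t$ we draw a uniform $r$-subset $I_t\subset S_t$ and observe its average gain $\lambda_t$. We then update
$$W_{ti}=W_{t-1,i}+\frac{|S_t|-1}{r-1}\,\mathbb I\{i\in I_t\}\,(g_{ti}-\lambda_t).$$
Arm $i$ leaves the pool for good after the first round $\tau_i$ with $W_{\tau_i i}\notin(-b,B)$.

- If it leaves at the top, it is *high*, and its probe is replaced by a new one of rate $\eta/\varepsilon$.
- If it leaves at the bottom, it is *low*, and its probe is replaced by a new one of rate $\varepsilon\eta$.

**Prices.** Before the game, each arm is assigned independently and uniformly to one of $K$ groups. In every round we set $p=1/T$ and do the following for $j=1,\dots,K$.

1. Visit the arms of group $j$ in index order, and quote $p_{ti}=p$ to arm $i$. If its probe requests and $p<2$, *admit* the arm and multiply $p$ by $1+\alpha$.
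2. Record the closing price $c_{tj}=p$, and replace $p$ by $\max\{1/T,(1-\delta)p\}$.

Let $A_t$ be the set of admitted arms. Define
$$\bar p_t=\frac1K\sum_jc_{tj},\qquad \bar P_t=\sum_{s\le t}\bar p_s,\qquad P_{ti}=\sum_{s\le t}p_{si}.$$

> **Algorithm 1: Probes with one-way prices**
>
> **Phase I.** For $t=1,2,\dots$:
>
> 1. Collect the requests. Compute the prices, $A_t$, and $\theta_t=(m-|A_t|)/|S_t\setminus A_t|$.
> 2. Draw $I_t$ and an independent uniform $U_t\in[0,1]$.
> 3. Take $A_t\cup I_t$ if $U_t\le\frac{1-\delta}{1-\theta_t}$, and $(A_t\setminus S_t)\cup I_t$ otherwise. Add uniformly random further arms of $S_t$ until there are $m$, and play them.
> 4. Let $y_{ti}=\mathbb I\{U_t\le1-\delta\}(g_{ti}-\lambda_t)$ for $i\in S_t$, and $y_{ti}=g_{ti}-\lambda_t$ for $i\notin S_t$. The input of probe $i$ is
> $$z_{ti}=(y_{ti}-p_{ti})\,\mathbb I\{p_{ti}<2\}.$$
> 5. Update the pool. If $\bar P_t\ge2B$, or $|S_{t+1}|<\varepsilon^4d$, or $t=T$, set $\sigma=t$ and end the phase.
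>
> **Phase II.** Let $F$ consist of the high arms, together with $S_{\sigma+1}$ if $\bar P_\sigma<2B$. Set $\beta=\sqrt T/\varepsilon$ and $\hat G_i=-u\varepsilon^{-3}\,\mathbb I\{i\notin F\}$. In each remaining round, sample $X_t$ with mean
> $$x_t=\arg\max_{x\in\operatorname{Conv}(\mathcal X)}\ \langle x,\hat G\rangle+2\beta\sum_i\sqrt{x_i},$$
> and add $1+X_{ti}(g_{ti}-1)/x_{ti}$ to each $\hat G_i$.

Lemmas 2 and 3 show that step 3 is well defined. The input of every requesting probe can be computed from the feedback. Indeed, admitted arms outside the pool are always played, and admitted arms in the pool are played whenever $U_t\le1-\delta$. A round of Phase I takes $O(d)$ time.

**Intuition behind the algorithm.** A probe buys plays of its arm at the price $\lambda_t+p_{ti}$ until its capital runs out. It loses about $\eta z_{ti}^2/2$ per round on failed attempts, which sums to $\eta dT/2$ over all arms. If the arm is good, the probe collects all of its surplus except an exponential amount of mean $1/\eta$. This sums to $m/\eta$ over the best action. The two terms add up to $R$.

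The price quoted to an arm depends only on earlier arms, so the input of a probe is independent of that probe's randomness. In exchange, the prices waste an $O(\delta)$ fraction of the revenue. This is harmless while $\bar P_t=O(B)$. When Phase I ends early, the learner is far enough ahead of almost all arms that a coarse FTRL algorithm can finish the game.

## 3 Main Results

### 3.1 Oblivious adversaries

**Theorem 1.** *Under (1), Algorithm 1 satisfies, for every fixed loss sequence,*
$$\overline{\mathrm{Reg}}_T\le\big(1+O(N^{-1/50})\big)\sqrt{2mdT}.$$

The proof is in Section 4. The matching lower bound needs only $N\to\infty$.

**Theorem 2.** *We have $\mathcal V_{\rm obl}\ge(1-o(1))\sqrt{2mdT}$. Consequently, under (1),*
$$\mathcal V_{\rm obl}=(1+o(1))\sqrt{2mdT}.$$

*Proof.* Let $q=m/d$, $\gamma=N^{-1/4}$ and $h=\gamma T\ge1$. Define
$$\nu_t=\frac{\sqrt{2T/q}}{T+h-t}\le\sqrt2\,\gamma .$$
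Each arm is *special* independently with probability $q$. Given these types, all gains are independent signs. Their mean in round $t$ is $\nu_t$ for special arms and $0$ for the others. It suffices to bound the average regret under this oblivious distribution.

Let $w_t$ be the average over $i$ of $\mathbb P(X_{ti}=0\mid i\text{ special})$. Let $v_t$ be the average of $\mathbb P(X_{ti}=1\mid i\text{ not special})$. Exactly $m$ arms are played, so $v_t=qw_t/(1-q)$.

The learner's expected gain in round $t$ is $m(1-w_t)\nu_t$. An action containing as many special arms as possible contains at least $m-\sqrt m$ of them in expectation. Moreover, $\sqrt m\sum_t\nu_t=O(R\log(1/\gamma)/\sqrt m)=o(R)$. The regret is therefore at least $m\sum_tw_t\nu_t-o(R)$.

Put $J_t=\frac q2\sum_{s\le t}w_s\nu_s^2$. Then
$$m\sum_tw_t\nu_t=\frac RT\sum_t(T+h-t)(J_t-J_{t-1})\ge\frac RT\sum_tJ_t.\tag{2}$$

Compare the laws of the history before round $t$ when arm $i$ is not special and when it is. By convexity and the chain rule, their divergence, averaged over $i$, is at most
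$$\sum_{s<t}\frac{v_s}2\log\frac1{1-\nu_s^2}=(1+o(1))J_{t-1}.$$
By data processing and convexity, as in Garivier et al. (2019), this average is at least
$$\mathrm{kl}(v_t,1-w_t)\ge(1-v_t)\log(1/w_t)-H_2(v_t),$$
where $H_2$ is the binary entropy. Since $v_t\le2q$, there is a positive $\zeta=o(1)$, independent of $t$, with $\log(1/w_t)\le(1+\zeta)J_{t-1}+\zeta$. Hence
$$e^{(1+\zeta)J_t}-e^{(1+\zeta)J_{t-1}}\ge e^{(1+\zeta)J_{t-1}}\,\frac{qw_t\nu_t^2}2\ge\frac{e^{-\zeta}T}{(T+h-t)^2}.$$
Summing gives $e^{(1+\zeta)J_t}\ge e^{-\zeta}T/(T+h-t)$. It follows that
$$\frac{1+\zeta}T\sum_tJ_t\ge\int_0^1\log\frac1{1+\gamma-s}\,ds-\zeta=1-o(1).$$
Together with (2), this proves the theorem. ∎

### 3.2 Best of both worlds

In the stochastic case, order the arms by increasing expected loss and assume that the best action is unique. Let $\Delta_i=\mathbb E[\ell_{ti}-\ell_{tm}]$ and $H=\sum_{i>m}1/\Delta_i$.

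**Theorem 3.** *Under (1), one algorithm, which is not told the regime, satisfies*
$$\overline{\mathrm{Reg}}_T\le(1+o(1))\sqrt{2mdT}$$
*against every oblivious adversary, and*
$$\overline{\mathrm{Reg}}_T\le O\big(H\log T+H\log^2d\big)$$
*in the stochastic case.*

*Proof.* Let $x_t$ be the iterates of the algorithm of Zimmert et al. (2019), with their parameter $\gamma=1$. We use two facts from that paper.

First, for every $x\in\mathcal X$ and every stopping time $\tau\le T$,
$$\mathbb E\sum_{t\le\tau}\langle X_t-x,\ell_t\rangle\le O\Big(m+\mathbb E\sum_{t\le\tau}\sum_i\sqrt{x_{ti}/t}\Big).\tag{3}$$
The proofs of their Lemmas 1 and 3 bound the penalty on every sample path by $\frac32\sum_{t\le\tau}\sum_i\sqrt{x_{ti}/t}$. The proof of their Lemma 2 bounds the conditional expected stability of round $t$ by $16\sqrt2\sum_i\sqrt{x_{ti}/t}$ for $t\ge58$, and by $2m$ before that. Optional stopping gives (3).

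Second, their Theorem 3 and its proof show that the stochastic regret $R_0$ of their algorithm satisfies
$$\sum_t\sum_{i>m}\Delta_i\,\mathbb E x_{ti}\le R_0\le O(H\log T+H\log^2d).$$

Let $\omega=(\log T)^{-1/3}$ and $T_0=\lceil\omega^2T\rceil$. Let $\psi(x)$ be the sum of the square roots of the $d-m$ smallest coordinates of $x$. Run their algorithm until the end of the first round $\tau$ with
$$\sum_{T_0<t\le\tau}\psi(x_t)/\sqrt t\ge\omega R,$$
taking $\tau=T$ if there is no such round. Then switch to Algorithm 1 with horizon $T$. Theorem 1 applies to the remaining rounds, after padding with zero losses.

We have $\sum_i\sqrt{x_i}\le\min\{\sqrt{md},\ \psi(x)+m\}$. So the right side of (3) is $O(\sqrt{mdT_0}+\omega R+m\sqrt T)=o(R)$. This proves the adversarial bound.

In the stochastic case, the regret before the switch is at most $R_0$. Since $\psi(x)\le\sum_{i>m}\sqrt{x_i}$, Cauchy–Schwarz gives, for the uninterrupted run,
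$$\mathbb E\sum_{T_0<t\le T}\psi(x_t)/\sqrt t\le\sqrt{R_0H\log(T/T_0)}.$$
By Markov's inequality, the probability of switching is at most this quantity divided by $\omega R$. A switch costs $O(R)$. The additional regret is therefore
$$O\big(\omega^{-1}\sqrt{R_0H\log(1/\omega)}\big)=o(R_0+H\log T).\qquad∎$$

## 4 Proof of Theorem 1

We state five lemmas, whose proofs are in Appendix A, and then combine them.

For a probe run on $z_1,\dots,z_n$, let $Y_0=0$ and $Y_t=(Y_{t-1}+z_t)_+$. Define
$$\mathrm{Cost}=V_n-\sum_ta_tz_t,\qquad \mathrm{Miss}=Y_n-V_n.$$
Since $V_n\ge0$ and $Y_n\ge\sum_tz_t$,
$$\sum_ta_tz_t\ge-\mathrm{Cost},\qquad \sum_ta_tz_t\ge\sum_tz_t-\mathrm{Miss}-\mathrm{Cost}.\tag{4}$$

**Lemma 1.** *Run a probe of rate $\rho$ on a deterministic sequence in $[-4,2]$.*

*(a) $\mathrm{Miss}$ has the law of $\min\{Z,Y_n\}$, where $Z$ is exponential with mean $1/\rho$.*

*(b) $|\mathrm{Cost}|\le4\,|\{t:Z_t<2\}|$.*

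*(c) $\mathbb E\,\mathrm{Cost}\le\frac\rho2\sum_tz_t^2+2\rho\max_{0\le t\le n}\big(-\sum_{s\le t}z_s\big)$.*

**Lemma 2.** *In every round of Phase I, we have $\bar p_t\le4$, $|A_t|\le m-r$, and*
$$\sum_{i\in A_t}p_{ti}\ge(1-6\delta)m(\bar p_t-1/T).$$

Fix a comparator $Q\in\mathcal X$. Let $\mu_t$ be the average of $g_{ti}$ over $i\in S_t$, and put
$$D_{ti}=\sum_{s\le t}(g_{si}-\mu_s),\qquad \Gamma_i=\sum_{t\le\sigma}a_{ti}z_{ti},\qquad \mathrm{Rev}=\sum_{t\le\sigma}\sum_{i\in A_t}p_{ti}.$$

**Lemma 3.** *We have $\theta_t\le\delta$, and the expected regret to $Q$ in Phase I equals*
$$\mathbb E\Big[\sum_{i\in Q}D_{\sigma i}-\sum_{i=1}^d\Gamma_i-\mathrm{Rev}\Big].$$

Each arm uses at most two probes up to time $\sigma$. Let $\mathrm{Cost}_i$ and $\mathrm{Miss}_i$ be the sums over these probes. Let $Q_{\rm low}$ be the set of arms in $Q$ that are low after round $\sigma$.

**Lemma 4.** *With probability at least $1-(dT)^{-2}$, all of the following hold.*

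*(a) For all $i$ and $t\le\sigma$, $|\sum_{s\le t}y_{si}-D_{ti}|\le4\varepsilon u$. If also $t\le\tau_i$, then $|W_{ti}-D_{ti}|\le b/2$.*

*(b) For both $Q'=Q$ and $Q'=Q\setminus S_{\sigma+1}$, we have $\sum_{i\in Q'}P_{\sigma i}\le(|Q'|+\delta m)\bar P_\sigma$.*

*(c) $\sum_{i=1}^d\mathrm{Cost}_i\le R/2+O(\varepsilon R)$.*

*(d) $\sum_{i\in Q}\mathrm{Miss}_i\le R/2+(u/\varepsilon)|Q_{\rm low}|+O(\varepsilon R)$.*

**Lemma 5.** *Conditionally on Phase I, the expected regret to $Q$ in Phase II is at most $u\varepsilon^{-3}|Q\setminus F|+O(\varepsilon R)$.*

*Proof of Theorem 1.* By Lemmas 3 and 5, it suffices to show that $\mathbb E\,\Xi\le R+O(\varepsilon R)$, where
$$\Xi=\sum_{i\in Q}D_{\sigma i}-\sum_i\Gamma_i-\mathrm{Rev}+u\varepsilon^{-3}|Q\setminus F|.$$
We always have $\Xi\le O(dT)$, so we may work on the event of Lemma 4.

Let $Q'=Q\setminus S_{\sigma+1}$ if $\bar P_\sigma\ge2B$, and $Q'=Q$ otherwise. Then $Q\setminus F$ is the disjoint union of $Q_{\rm low}$ and $Q\setminus Q'$. Note that $z_{ti}\ge y_{ti}-p_{ti}$ always holds, because $y_{ti}\le2$. We distinguish four kinds of arms.

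- **$i\in Q'\setminus Q_{\rm low}$.** Apply the second inequality of (4) to each probe of arm $i$. With Lemma 4(a), this gives
$$D_{\sigma i}-\Gamma_i\le P_{\sigma i}+\mathrm{Miss}_i+\mathrm{Cost}_i+4\varepsilon u.$$
- **$i\in Q_{\rm low}$.** Apply the first inequality of (4) to the first probe, and the second inequality to the second probe. Misses are nonnegative and $D_{\tau_ii}\le-b/2$, so
$$D_{\sigma i}-\Gamma_i\le P_{\sigma i}+\mathrm{Miss}_i+\mathrm{Cost}_i+8\varepsilon u-b/2.$$
- **$i\in Q\setminus Q'$.** The arm is still in the pool, so $D_{\sigma i}\le B+b/2\le\bar P_\sigma-b/2$. Hence
$$D_{\sigma i}-\Gamma_i\le\bar P_\sigma+\mathrm{Cost}_i-b/2.$$
- **$i\notin Q$.** Here $-\Gamma_i\le\mathrm{Cost}_i$.

Summing these bounds and using Lemma 4(b)–(d) yields
$$\sum_{i\in Q}D_{\sigma i}-\sum_i\Gamma_i\le R+(1+\delta)m\bar P_\sigma-\Big(\frac b2-\frac u\varepsilon\Big)|Q\setminus F|+O(\varepsilon R).$$
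We have $b/2-u/\varepsilon\ge u\varepsilon^{-3}$. By Lemma 2, $\mathrm{Rev}\ge(1-6\delta)m\bar P_\sigma-m$ and $\bar P_\sigma\le2B+4\le3B$. Therefore
$$\Xi\le R+21\,\delta mB+m+O(\varepsilon R)=R+O(\varepsilon R),$$
since $\delta B=\varepsilon u$. ∎

## 5 Extension to Adaptive Adversaries

An adaptive adversary can lower the gain of an arm as soon as its probe starts. The next theorem shows that every algorithm pays for this extra power.

**Theorem 4.** *As $N\to\infty$, $\mathcal V_{\rm ada}=(2+o(1))\sqrt{mdT}$. In particular, under (1), $\mathcal V_{\rm ada}/\mathcal V_{\rm obl}\to\sqrt2$.*

The upper bound uses Tsallis entropy with a learning rate that increases over time. In the lower bound, the adversary shrinks the gap of an arm as the learner's evidence for that arm grows. The proof is in Appendix B.

## 6 Conclusions

We found the asymptotic value of the $m$-set semi-bandit game with $1\ll m\ll d$ against both kinds of adversary. The oblivious value is compatible with logarithmic stochastic regret.

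The result is asymptotic, and the error term of Theorem 1 decays too slowly to suggest an advantage at practical sizes. The oblivious constant remains open for bounded $m$, including $m=1$, and for $m$ proportional to $d$. We also do not know whether the logarithm in (1) is needed, or whether $\sqrt{2mdT}$ is attainable on every action set whose actions have at most $m$ arms.

## A Omitted Details for the Proof of Theorem 1

### A.1 Probes

*Proof of Lemma 1.* (a) We show by induction that $V_t$ has the law of $(Y_t-Z)_+$. Suppose this holds at time $t-1$. Since the exponential law is memoryless, $\tilde V_t$ has the law of $Y_{t-1}-Z$. Then $V_t$ has the law of $(Y_{t-1}+z_t-Z)_+=(Y_t-Z)_+$.

(b) Split the requests into runs. A run starts in a round with $V_{t-1}=0$ and $Z_t<2$, and ends when the capital is next zero. Let $v=-Z_t\in(-2,0]$ be its starting value. An unfinished run contributes $v$ to $\mathrm{Cost}$. A run ending in round $s$ contributes $v-(\tilde V_s+z_s)$. This lies in $[-2,4]$, because $\tilde V_s+z_s\le0$ and $\tilde V_s\ge v$.

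(c) Let $\phi(y)=\mathbb E(y-Z)_+$ for $y\in\mathbb R$. Its derivative is $\phi'(y)=1-e^{-\rho y_+}$, which is $\rho$-Lipschitz. Hence
$$\phi(Y_t)=\phi(Y_{t-1}+z_t)\le\phi(Y_{t-1})+\phi'(Y_{t-1})z_t+\rho z_t^2/2.$$
With $\pi=1-e^{-2\rho}\le2\rho$, the law of $\tilde V_t$ gives
$$\mathbb Ea_t=\mathbb P(Z<Y_{t-1}+2)=\pi+(1-\pi)\phi'(Y_{t-1}).$$
It follows that
$$\mathbb E\sum_ta_tz_t\ge\pi\sum_tz_t+(1-\pi)\phi(Y_n)-\frac\rho2\sum_tz_t^2 .$$
Since $\mathbb EV_n=\phi(Y_n)\le Y_n$, we obtain $\mathbb E\,\mathrm{Cost}\le\frac\rho2\sum_tz_t^2+\pi(Y_n-\sum_tz_t)$. Finally, $Y_n-\sum_tz_t=\max_{0\le t\le n}(-\sum_{s\le t}z_s)$. ∎

### A.2 Prices and sampling

*Proof of Lemma 2.* The price rises only when it is below $2$, and $\alpha\le\delta$, so it never exceeds $4$. Its final value is at least $T^{-1}(1+\alpha)^{|A_t|}(1-\delta)^K$. Using $\log(4T)\le\delta^2K$, we get
$$|A_t|\le\frac{1+\alpha}\alpha\Big(\log(4T)+\frac{\delta K}{1-\delta}\Big)\le(1+4\delta)\frac{\delta K}\alpha\le(1-2\delta)m\le m-r.$$

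The price increases sum to $\alpha\sum_{i\in A_t}p_{ti}$. The decrease after group $j$ is at least $\delta(c_{tj}-1/T)$. The final price is at least the initial one, so $\alpha\sum_{i\in A_t}p_{ti}\ge\delta K(\bar p_t-1/T)$. ∎

*Proof of Lemma 3.* In Phase I we have $|S_t|\ge\varepsilon^4d$, so $\theta_t\le2m/(\varepsilon^4d)\le\delta$. Condition on the past and on the requests of round $t$.

In the first case of step 3, the played arms outside $A_t$ form a uniform subset of $S_t\setminus A_t$, by symmetry. Since $\sum_{i\in S_t}(g_{ti}-\mu_t)=0$, the expected gain in this case is
$$m\mu_t+\sum_{i\in A_t\setminus S_t}(g_{ti}-\mu_t)+(1-\theta_t)\sum_{i\in A_t\cap S_t}(g_{ti}-\mu_t).$$
In the second case, the played pool arms form a uniform subset of $S_t$, and the last term is absent.

The first case has probability $(1-\delta)/(1-\theta_t)$. So overall the last sum has coefficient $1-\delta$. Now $\lambda_t$ has mean $\mu_t$ and is independent of $U_t$. The expected gain therefore equals the conditional expectation of
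$$m\mu_t+\sum_{i\in A_t}y_{ti}=m\mu_t+\sum_ia_{ti}z_{ti}+\sum_{i\in A_t}p_{ti}.$$
Here we used that $z_{ti}=0$ when a request is refused. The event $\{t\le\sigma\}$ is determined before round $t$, so summing over $t$ proves the claim. ∎

### A.3 Concentration

We first record a deterministic fact. The increments of $W_{ti}$ are at most $4d/r\le\varepsilon u$ in absolute value. Hence $-2b\le W_{ti}\le B+b$ always. Also $\sum_iW_{ti}=0$, by the definition of $\lambda_t$. It follows that
$$\text{there are at most }2bd/B=2\varepsilon^4d\text{ high arms.}\tag{5}$$

*Proof of Lemma 4.* For the analysis, continue Phase I while ignoring the stopping condition $\bar P_t\ge2B$. This extended run ends at a time $\sigma_0\ge\sigma$ and agrees with the real run up to time $\sigma$.

Let $\mathcal G$ be generated by all the variables $(I_t,U_t)$ of the extended run. The gains are fixed. So $\mathcal G$ determines $\sigma_0$, the pools, the times $\tau_i$, the labels high and low, and all $y_{ti}$. It is independent of the groups and of the probes' standardized exponential variables.

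Each concentration bound below is taken with failure probability $(dT)^{-10}$. We finish with a union bound over times, arms and groups.

(a) Let $n=|S_t|$ and $i\in S_t$. Given the past and $i\in I_t$, the mean of $g_{ti}-\lambda_t$ is $\frac{r-1}r\cdot\frac n{n-1}(g_{ti}-\mu_t)$. So the increment of $W_{ti}$ has conditional mean $g_{ti}-\mu_t$. Its conditional variance is at most $16d/r$, and these variances sum to at most $32u^2/\delta$. Freedman's inequality gives, for $t\le\tau_i\wedge\sigma_0$,
$$|W_{ti}-D_{ti}|\le O\big(u\sqrt{L/\delta}+\varepsilon uL\big)\le b/2.$$
In particular, $|D_{t\wedge\tau_i,i}|\le3B$.

The conditional means of $y_{si}$ for $s\le t$ sum to $D_{ti}-\delta D_{t\wedge\tau_i,i}$. Azuma's inequality bounds the deviation from this sum by $O(\sqrt{TL})\le\varepsilon u$. Since $3\delta B=3\varepsilon u$, this proves (a).

For later use, Hoeffding's inequality for sampling without replacement gives $|\lambda_t-\mu_t|\le\varepsilon$ for all $t\le\sigma_0$.

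(b) Given $\mathcal G$, the sets $Q$ and $Q\setminus S_{t+1}$ for $t\le\sigma_0$ are fixed. Let $Q'$ be any of them. We have $m/K\ge\varepsilon^{-27}/2$, which exceeds any constant multiple of $L/\delta^2$. By Bernstein's inequality, each group contains at most $(|Q'|+\delta m)/K$ arms of $Q'$.

An arm in group $j$ has $p_{ti}\le c_{tj}$. Summing over arms and rounds proves (b). Similarly, each group has at most $2d/K$ arms in total, so
$$\sum_{i=1}^dP_{\sigma i}\le2d\bar P_\sigma\le6dB.\tag{6}$$

*Setup for (c) and (d).* Condition on $\mathcal G$ and the groups. Reveal the randomness of the arms one arm at a time, in the order in which prices are quoted. For each arm, reveal its variables for all rounds at once.

By induction along this order, the entire sequence $(p_{ti})_t$ is determined before arm $i$ is revealed. Hence so is $(z_{ti})_t$. Lemma 1 therefore applies conditionally to both probes of arm $i$, run up to time $t\wedge\sigma_0$, for any fixed $t$.

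We use the martingale Bernstein inequality in the following form. Suppose $n\ge L$ adapted variables satisfy $\mathbb E[e^{|\xi_i|/c}\mid\text{past}]\le2$. Then their sum exceeds the sum of their conditional means by at most $O(c\sqrt{nL})$, except with probability $(dT)^{-10}$. We apply this along the arms for each fixed $t$, take a union bound over $t$, and only then set $t=\sigma$.

(c) For the first probes, Lemma 1(b) and $\eta T\ge1$ allow $c=O(\eta T)$. The deviation is $O(\eta T\sqrt{dL})=O(\varepsilon R)$.

It remains to bound the conditional means at $t=\sigma$. For $i\in S_s$ we have $z_{si}^2\le(g_{si}-\lambda_s)^2+6p_{si}$. Numbers in $[-1,1]$ have variance at most one, so
$$\sum_{i\in S_s}(g_{si}-\lambda_s)^2=\sum_{i\in S_s}(g_{si}-\mu_s)^2+|S_s|(\lambda_s-\mu_s)^2\le d(1+\varepsilon^2).$$
By (a), every partial sum of the inputs of the first probe of arm $i$ is at least $-3b-P_{\sigma i}$. Lemma 1(c) and (6) then bound the sum of the conditional means by
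$$\frac{\eta dT}2(1+\varepsilon^2)+6\eta bd+5\eta\sum_iP_{\sigma i}\le\frac R2(1+\varepsilon^2)+O(d\varepsilon^{-10}).$$
This is $R/2+O(\varepsilon R)$, since $d\le\varepsilon^{25}R$.

For the second probes, Lemma 1(b) bounds the total cost by four times a sum of Bernoulli variables that are independent given $\mathcal G$. By (5), this sum has mean at most
$$2T\big(\varepsilon\eta\cdot d+(\eta/\varepsilon)\cdot2\varepsilon^4d\big)=O(\varepsilon R).$$
Since $\varepsilon R\ge L$, a Chernoff bound completes (c).

(d) By Lemma 1(a), the conditional mean of $\mathrm{Miss}_i$ is at most $u+u/\varepsilon$ for a low arm, and at most $u+\varepsilon u$ otherwise. We may take $c=O(u/\varepsilon)$. The deviation over $Q$ is then $O(u\sqrt{mL}/\varepsilon)=O(\varepsilon R)$. Since $mu=R/2$, this proves (d). ∎

### A.4 The second phase

We need a standard stability bound for Tsallis entropy. Let
$$\Phi_\beta(G)=\max_{x\in\operatorname{Conv}(\mathcal X)}\ \langle x,G\rangle+2\beta\sum_i\sqrt{x_i},$$
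and let $x$ be the maximizer. Its coordinates are positive. If $\sqrt{x_i}\,\hat g_i\le\kappa\beta$ for all $i$, where $\kappa<1$, then
$$\Phi_\beta(G+\hat g)-\Phi_\beta(G)-\langle x,\hat g\rangle\le\frac1{(1-\kappa)\beta}\sum_ix_i^{3/2}\hat g_i^2.\tag{7}$$
Indeed, first-order optimality of $x$ bounds the left side by
$$\sum_i\sup_{v\ge0}\Big[(v-x_i)\hat g_i-\beta\frac{(\sqrt v-\sqrt{x_i})^2}{\sqrt{x_i}}\Big]=\sum_i\frac{x_i^{3/2}\hat g_i^2}{\beta-\sqrt{x_i}\,\hat g_i}.$$

The estimator $\hat g_i=c+X_i(g_i-c)/x_i$ is unbiased. For $c=0$ its second moment is at most $1/x_i$. For $c=1$ its second moment is at most $4/x_i$, and $\hat g_i\le1$.

*Proof of Lemma 5.* The claim is trivial if $\sigma=T$. Otherwise, (5) and the stopping rule give $|F|\le3\varepsilon^4d$. Maximizing separately over $F$ and its complement, the initial potential is at most
$$2\beta\sqrt{m|F|}+\frac{d\beta^2}{u\varepsilon^{-3}}=O(\varepsilon R).$$
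By (7) with $\kappa=1/2$, the expected stability terms sum to at most $8T\sqrt{md}/\beta=O(\varepsilon R)$. The final potential is at least
$$\sum_{i\in Q}\sum_{t>\sigma}\hat g_{ti}-u\varepsilon^{-3}|Q\setminus F|.$$
Telescoping the potential and taking expectations proves the lemma. ∎

## B Omitted Details for Section 5

Let $q=m/d$, $\gamma=N^{-1/4}$ and $\beta_t=\sqrt{(1+\gamma)T-t}$. Uniformly over $0\le t\le T$,
$$\frac1{\beta_t\sqrt{\gamma q}}\le\gamma,\qquad \beta_{t+1}=(1+o(1))\beta_t,\qquad 2(\beta_t-\beta_{t+1})=\frac{1+o(1)}{\beta_t}.$$
Also $\sum_{t\le T}1/\beta_t=O(\sqrt T)$.

**Upper bound in Theorem 4.** Let $x_t$ be the maximizer in $\Phi_{\beta_t}(\hat G_{t-1})$, where $\hat G_t=\sum_{s\le t}\hat g_s$. Sample $X_t$ with mean $x_t$. Use the estimator of Appendix A.4 with $c=\mathbb I\{x_{ti}<\gamma q\}$.

Then (7) applies with $\kappa=\gamma$. The conditional expected stability of round $t$ is at most
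$$\frac{\sum_i\sqrt{x_{ti}}+4\sqrt{\gamma md}}{(1-\gamma)\beta_t}.$$
Evaluating the objective for $\beta_{t-1}$ at $x_t$ gives
$$\Phi_{\beta_t}(\hat G_{t-1})\le\Phi_{\beta_{t-1}}(\hat G_{t-1})-2(\beta_{t-1}-\beta_t)\sum_i\sqrt{x_{ti}}.$$
The negative term cancels the stability up to $o(1)\sqrt{md}/\beta_t$. By telescoping, the pseudo-regret is at most
$$\Phi_{\beta_0}(0)+o(\sqrt{mdT})=(2+o(1))\sqrt{mdT}.$$

**Lower bound in Theorem 4.** Reserve $m$ arms with gain zero. Each other arm is special independently with probability $q/(1+q)$.

Fix an unreserved arm $i$. Let $\Lambda_t$ be $q$ times the likelihood ratio, special against not special, of its observed gains before round $t$. Let $\tau$ be the first $t$ with $\Lambda_t\notin[\gamma q,\gamma]$, capped at $T+1$.

For $t<\tau$, put $\nu_t=1/(\beta_t\sqrt{\Lambda_t})\le\gamma$. The gain of arm $i$ is a conditionally independent sign, with mean $\nu_t$ if $i$ is special and $-\nu_t$ otherwise. From time $\tau$ on, the gain is zero. For each assignment of types, this defines an adaptive adversary.

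Let $\mathbb E_0$ denote expectation given that $i$ is not special. Under this law, $\Lambda_t$ is a martingale. A change of measure gives
$$\begin{aligned}\mathbb E\sum_t\big(\mathbb I\{i\text{ special}\}-X_{ti}\big)g_{ti}&=\frac1{1+q}\,\mathbb E_0\sum_{t<\tau}\nu_t\big(\Lambda_t(1-X_{ti})+X_{ti}\big)\\&\ge\frac{1-\gamma}{1+q}\,\mathbb E_0\sum_{t<\tau}\nu_t(\Lambda_t+X_{ti}).\end{aligned}\tag{8}$$

Consider the potential $\Pi_t=2\beta_t\sqrt{\Lambda_t}$. Under $\mathbb E_0$, an observation multiplies the conditional mean of $\sqrt{\Lambda_t}$ by $\sqrt{1-\nu_t^2}$. So for $t<\tau$, the expected decrease of the potential, given the past and $X_t$, is
$$2(\beta_t-\beta_{t+1})\sqrt{\Lambda_t}+2\beta_{t+1}\sqrt{\Lambda_t}\,X_{ti}\Big(1-\sqrt{1-\nu_t^2}\Big)\le(1+o(1))\,\nu_t(\Lambda_t+X_{ti}).$$
Thus (8) is at least $(1-o(1))(\Pi_1-\mathbb E_0\Pi_\tau)$.

We bound $\mathbb E_0\Pi_\tau$ separately for exit at the bottom, exit at the top, and $\tau=T+1$. Using $\mathbb E_0\Lambda_\tau=q$,
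$$\mathbb E_0\Pi_\tau\le2\beta_1\sqrt{\gamma q}+2\beta_1\frac q{\sqrt\gamma}+2\sqrt{\gamma Tq}=o(\sqrt{qT}).$$
Hence (8) is at least $(2-o(1))\sqrt{qT}$. Summing over the $d-m$ unreserved arms, the expected regret to the set of all special arms is at least $(2-o(1))\sqrt{mdT}$.

Finally, turn this set into an action by adding reserved arms or removing special ones. At most $\sqrt m$ special arms are removed in expectation. Each has expected total gain at most $\sum_t1/(\beta_t\sqrt{\gamma q})=O(\sqrt{T/(\gamma q)})$. The total correction is $O(\sqrt{mdT}/\sqrt{\gamma m})=o(\sqrt{mdT})$.

The resulting action depends only on the types. So some fixed assignment of types forces pseudo-regret at least $(2-o(1))\sqrt{mdT}$. ∎
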